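# On the Discounting Law of Fractional Kelly Markets and Linear Opinion Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the question of what a prediction market learns when its traders stake only a fraction $\lambda$ of the Kelly bet. Beygelzimer, Langford and Pennock proposed from simulations that the price is a geometrically discounted frequency of past outcomes, and fitted the discount factor by hand. We view the market as repeated arithmetic pooling of Bayesian updates and determine its discounting law. For small $\lambda$ and horizons of order $\lambda^{-2}$, the proposal is correct, and our formula for the factor reproduces the fitted value $0.96$. For fixed $\lambda$ and a continuum of beliefs, it fails in the long run: outcome $i$ receives weight proportional to $i^{1/\lambda-1}$. This second result comes from a Bernstein–von Mises theorem for arithmetic social learning over networks, which also gives the exact statistical efficiency of that rule.

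## 1. Introduction and Related Work

A prediction market combines many opinions into one price, and it learns as wealth moves toward the better forecasters. Beygelzimer, Langford and Pennock [1] showed that if all traders follow the Kelly criterion, wealth obeys Bayes' rule and the price tracks the empirical frequency of the event. In practice, bettors often stake only a fraction $\lambda$ of the Kelly amount. For this case, [1] proposed on the basis of simulations that the price after outcomes $y_1,\dots,y_n\in\{0,1\}$ follows the discounted frequency

$$D_n(\gamma)\triangleq\frac{\sum_{i\le n}\gamma^{n-i}y_i}{\sum_{i\le n}\gamma^{n-i}}.\tag{1}$$

With 100 traders, $\lambda=0.2$ and 150 rounds, a hand-tuned $\gamma=0.96$ gave a close fit. To our knowledge, this law has been neither proved nor refuted, and no formula for $\gamma$ is known.

In each round of such a market, (i) the wealth distribution serves as a prior, (ii) the outcome defines a posterior, and (iii) the new wealth is an *arithmetic average* (AA) of the two. The same pooling step underlies non-Bayesian social learning [3, 4]. For finitely many hypotheses, its decay rate is studied in [5], and Kayaalp et al. [2] prove that its log-beliefs are asymptotically normal in the federated setting. For continuous parameters, Wu and Uribe [6] prove Bernstein–von Mises theorems under *geometric* averaging, where the log-belief is a weighted log-likelihood. AA has no such representation, and we know of no corresponding theorem for it.

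Later work on cautious traders [7, 8, 9] studies which of finitely many traders survive and how accurate the price is on average. The single-agent update also appears as underreaction, for which consistency is known [10], and as Soft-Bayes, for which worst-case regret bounds are known [11]. With vanishing weights it becomes predictive recursion [12]. These results do not identify the statistic that the price computes.

We ask: how does repeated arithmetic pooling weigh past data? Our starting point is the bootstrapping argument of [2]. There, a crude decay bound shows that the Bayes normalizers differ from one by summable amounts, so the log-belief is a random walk up to a bounded remainder. On a continuum, the normalizers differ from one by about $i^{-1/2}$, and only the third-order terms are summable. A feedback term survives, and it produces the discounting. We obtain:

- a Bernstein–von Mises theorem for AA over networks, with its exact efficiency;
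- a polynomial discounting law for markets with a continuum of beliefs;
- a proof of (1) for small $\lambda$, with an explicit $\gamma$, which covers finite markets as well.

We also use the classical prior-mass bound on cumulative log loss (see [13]) and Walker's square-root martingale [14].

**Notation.** $\mathbb E_i$ denotes expectation given the observations up to time $i$. We write $\Rightarrow$ for convergence in distribution, $\preceq$ for the semidefinite order, and $t^\Gamma=\exp(\Gamma\log t)$ for a matrix $\Gamma$.

## 2. Arithmetic Pooling in Markets and Networks

A group of $K$ agents seeks a parameter $\theta^\circ$ in the interior of a compact convex set $\Theta\subset\mathbb R^d$. At time $i$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. The vectors $\xi_i=(\xi_{k,i})_k$ are i.i.d. over time, and their entries may be dependent. Each agent holds a belief density $\mu_{k,i}$, updated by

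$$\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta)\qquad\text{(Adapt)},\tag{2}$$

$$\mu_{k,i}=\sum_\ell\big[b_{k\ell}\,\psi_{\ell,i}+(a_{k\ell}-b_{k\ell})\,\mu_{\ell,i-1}\big]\qquad\text{(AA)}.\tag{3}$$

Here $A=[a_{k\ell}]$ is a primitive row-stochastic matrix with stationary distribution $\pi$, and $B=[b_{k\ell}]$ satisfies $0\le b_{k\ell}\le a_{k\ell}$. Set $\beta^{\mathsf T}\triangleq\pi^{\mathsf T}B$, so that $\beta_k\le\pi_k$. We assume every $\beta_k>0$. The estimate of agent $k$ is the mean $\hat\theta_{k,n}$ of $\mu_{k,n}$.

**Example 1 (Fractional Kelly market).** Outcomes $y_i$ are i.i.d. Bernoulli with mean $\theta^\circ\in(0,1)$ and variance $v\triangleq\theta^\circ(1-\theta^\circ)$. Traders in class $j$ use the fraction $\lambda_j\in(0,1]$, and $w_{j,i}(\theta)$ is their wealth density over beliefs $\theta\in[0,1]$. Total wealth is one. As in [1], the clearing price and the wealth satisfy

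$$p_i=\frac{\sum_j\lambda_j\int\theta\, w_{j,i}}{\sum_j\lambda_j\int w_{j,i}},\qquad \frac{w_{j,i}(\theta)}{w_{j,i-1}(\theta)}=1-\lambda_j+\lambda_j\frac{\theta^{y_i}(1-\theta)^{1-y_i}}{p_{i-1}^{y_i}(1-p_{i-1})^{1-y_i}}.\tag{4}$$

With a single fraction $\lambda$, this is (2)–(3) with $K=1$ and $B=\lambda$. Wealth is the belief $\mu_i$, and the price is its mean. ∎

**Example 2 (Social learning).** Taking $B$ to be the diagonal part of $A$ gives the rule of [3]. The choice $B=A$ gives the diffusion rule of [4], and $A=B=\mathbf 1\pi^{\mathsf T}$ gives the federated rule of [2]. ∎

**Remark 1.** With a single fraction, taking means in (4) gives

$$p_i=(1-\lambda\alpha_{i-1})\,p_{i-1}+\lambda\alpha_{i-1}\,y_i,\qquad \alpha_i\triangleq\frac{\operatorname{Var}(\mu_i)}{p_i(1-p_i)}\in[0,1].\tag{5}$$

The discounting is therefore set by the dispersion of wealth, which in turn depends on all past prices. ∎

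## 3. Asymptotic Normality of Beliefs and Prices

We suppose that $L_k(\cdot|\theta)\ll L_k(\cdot|\theta^\circ)$, and define the likelihood ratios and scores

$$r_{k,i}(\theta)\triangleq\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\theta^\circ)},\qquad s_{k,i}\triangleq\nabla r_{k,i}(\theta^\circ),\qquad \bar s_i\triangleq\sum_k\beta_ks_{k,i}.$$

**Assumption 1 (Regularity).** The initial densities are continuous and positive at $\theta^\circ$. Each $r_{k,i}$ is three times continuously differentiable. There is an envelope $M_i=M(\xi_i)\ge1$, with all moments finite, that bounds $r_{k,i}$, its first three derivatives and $1/r_{k,i}$ on $\Theta$. If $K=1$, the bound on $1/r_{k,i}$ is required only in a fixed neighborhood of $\theta^\circ$. ∎

**Assumption 2 (Global identifiability).** For every $q\in(0,\infty)^K$, the covariance of $\sum_kq_ks_{k,i}$ is nonsingular, and for every $\theta\ne\theta^\circ$, the sum $\sum_kq_k(r_{k,i}(\theta)-1)$ is not almost surely zero. ∎

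Let $F_k\triangleq\mathbb E\,s_{k,i}s_{k,i}^{\mathsf T}$ be the Fisher information of agent $k$. For independent agents, Assumption 2 says only that $\sum_kF_k$ is nonsingular and that some agent can distinguish each $\theta\neq\theta^\circ$ from $\theta^\circ$. Assumption 1 admits Gaussian location models and, for $K=1$, Bernoulli beliefs on all of $[0,1]$. Define

$$H\triangleq\sum_k\beta_kF_k,\qquad J\triangleq\mathbb E\,\bar s_i\bar s_i^{\mathsf T},\qquad\Gamma\triangleq J^{-1}(H-J).$$

The matrix $J$ is positive definite. Since $\sum_k\beta_k\le1$, the Cauchy–Schwarz inequality gives $J\preceq H$.

**Theorem 1 (Bernstein–von Mises theorem for AA).** Under Assumptions 1 and 2, for each agent $k$, almost surely,

$$\big\|\mu_{k,n}-\mathcal N\big(\hat\theta_{k,n},(nJ)^{-1}\big)\big\|_{\rm TV}\to0,\tag{6}$$

$$\hat\theta_{k,n}=\theta^\circ+\frac1n\sum_{i\le n}\Big(\frac in\Big)^{\Gamma}J^{-1}\bar s_i+o(n^{-1/2}).\tag{7}$$

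Consequently, $\sqrt n(\hat\theta_{k,n}-\theta^\circ)\Rightarrow\mathcal N\big(0,(2H-J)^{-1}\big)$.

*Proof Sketch.* Appendix A contains the full argument. We first show that beliefs concentrate within $n^{-1/2+\eta}$ of the truth, for every $\eta>0$. Feeding this bound back into the recursion, as in [2], makes the log-belief quadratic up to a summable remainder. Its curvature is $nJ$, and its center satisfies

$$J(\hat\theta_{k,n}-\theta^\circ)+(H-J)\,\frac1n\sum_{i=0}^{n-1}(\hat\theta_{k,i}-\theta^\circ)=\frac1n\sum_{i\le n}\bar s_i+o(n^{-1/2}).\tag{8}$$

The second term is the feedback from the normalizers. Solving (8) yields (7). ∎

**Corollary 1 (Efficiency of AA).** Suppose also that the agents are independent and that $\beta_k=\lambda$ for all $k$, so that $\lambda\le1/K$. Let $F=\sum_kF_k$. The limiting covariance of $\hat\theta_{k,n}$ is then $F^{-1}/(\lambda(2-\lambda))$, whereas the corrected estimate

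$$\lambda\hat\theta_{k,n}+(1-\lambda)\frac1n\sum_{i=0}^{n-1}\hat\theta_{k,i}$$

attains the centralized Cramér–Rao covariance $F^{-1}$.

*Proof.* Here $H=\lambda F$ and $J=\lambda^2F$, which gives the first claim. Multiplying (8) by $H^{-1}$ shows that the corrected estimate equals $\theta^\circ+F^{-1}\frac1n\sum_{i\le n}\sum_\ell s_{\ell,i}+o(n^{-1/2})$. ∎

We now turn to markets, beginning with the long run.

**Theorem 2 (Polynomial discounting).** Consider (4) with finitely many classes and fractions $\lambda=\lambda_1>\lambda_2>\cdots$. Suppose each $w_{j,0}$ is continuous and positive at $\theta^\circ$. Then, almost surely,

$$p_n=\frac{\sum_{i\le n}i^{1/\lambda-1}y_i}{\sum_{i\le n}i^{1/\lambda-1}}+o(n^{-1/2}).\tag{9}$$

The following also hold almost surely.

1. The wealth distribution approaches $\mathcal N(p_n,v/(\lambda^2n))$ in total variation.
2. Class $j$ holds wealth $n^{-\rho_j+o(1)}$, where $\rho_j=\frac12\Big(1-\frac{\lambda_j(2-\lambda_j)}{\lambda(2-\lambda)}\Big)$.
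3. The cumulative log loss of the prices exceeds that of $\theta^\circ$ by $\frac{1+o(1)}{2\lambda(2-\lambda)}\log n$.

*Proof Sketch.* Appendix B contains the full argument. The quadratic expansion behind Theorem 1 applies within each class. Conservation of wealth then fixes the cumulative squared price error, which determines the wealth of every class. ∎

For $\lambda<1$, no fixed $\gamma$ matches (9). If $\gamma<1$, then $D_n(\gamma)$ does not converge, while $p_n$ does. If $\gamma=1$, the limiting variance is $v$ instead of $v/(\lambda(2-\lambda))$. The geometric law does hold on a shorter time scale.

**Theorem 3 (Geometric discounting).** Let all traders use the fraction $\lambda$. Let the initial wealth $\mu_0$ be any probability measure on $[0,1]$ with positive mass on both $[0,\theta^\circ)$ and $(\theta^\circ,1]$. For $\tau>0$, define

$$\nu_\tau(d\theta)\propto\exp\Big\{u\theta-\frac{\tau(\theta-\theta^\circ)^2}{2v}\Big\}\mu_0(d\theta),\qquad\alpha(\tau)\triangleq\frac{\operatorname{Var}(\nu_\tau)}{v},\tag{10}$$

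where $u$ is the unique number for which $\nu_\tau$ has mean $\theta^\circ$. If $\lambda\to0$ and $n\lambda^2\to\tau$, then, in probability,

$$\|\mu_n-\nu_\tau\|_{\rm TV}\to0,\qquad\frac{p_n-D_n\big(1-\lambda\alpha(\tau)\big)}{\sqrt\lambda}\to0.\tag{11}$$

Moreover, $(p_n-\theta^\circ)/\sqrt\lambda\Rightarrow\mathcal N(0,\alpha(\tau)v/2)$.

*Proof Sketch.* Appendix C contains the full argument. A crude bound keeps the price away from the extreme beliefs. The log-wealth is then quadratic up to $O(\lambda)$, which identifies the limit of $\alpha_i$ in (5). ∎

The error in (11) is of smaller order than the price fluctuations, so the discounted frequency describes those fluctuations as well as their center.

For networks, Theorem 1 shows that the information $2H-J$ is less than $2\sum_k\pi_kF_k$. However large the network, its belief mean is thus worth less than two average agents. Geometric pooling centers on a weighted maximum likelihood estimate, which with weights $\beta$ has the usual sandwich information $HJ^{-1}H$. This exceeds $2H-J$ by $(H-J)J^{-1}(H-J)$. Since $J\preceq2H-J$, the credible ellipsoids of (6) have at least their nominal asymptotic coverage, even for dependent agents. Finally, (7) is the expansion of a stochastic approximation with gain $(nJ)^{-1}$ (compare [15]), although no step size appears in (2)–(3).

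## 4. Numerical Results

The numbers below are evaluations of our formulas; we ran no new simulations. We first take $\lambda=0.2$ and $\theta^\circ=1/2$, as in [1], with uniform initial wealth. Then $\nu_\tau$ is a truncated Gaussian and

$$\alpha(\tau)=\frac1\tau\Big(1-\frac{2\sqrt\tau\,\phi(\sqrt\tau)}{2\Phi(\sqrt\tau)-1}\Big),$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function.

| Round $n$ | 25 | 50 | 75 | 100 | 125 | 150 |
|---|---|---|---|---|---|---|
| $1-\lambda\alpha(n\lambda^2)$ | 0.942 | 0.949 | 0.956 | 0.961 | 0.966 | 0.970 |

The average is $0.957$. Although Theorem 3 is a limit for small $\lambda$, this agrees with the hand-tuned $0.96$ without any fitted parameter.

Next, let ten agents estimate a Gaussian mean from unit-variance observations, using the federated weights of [2], for which $\sum_k\pi_k^2=0.1214$. For independent observations, the limiting variance is $0.532$ under AA and $0.121$ under geometric pooling. With pairwise correlation $0.95$, the two values become $0.958$ and $0.956$.

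## 5. Conclusion

We determined how a fractional Kelly market discounts the past. For small $\lambda$ and horizons of order $\lambda^{-2}$, the discounting is geometric, with the factor given by (10)–(11). For a continuum of beliefs, it is polynomial in the long run. The same feedback limits the efficiency of arithmetic social learning, and a running average can remove the loss. Our results assume i.i.d., correctly specified data, and they do not describe a fixed finite market at fixed $\lambda$ as $n\to\infty$.

## Appendix A. Proof of Theorem 1

The letters $c,C$ denote positive deterministic constants. In Appendices A and B, order symbols hold almost surely and may hide random constants. We write $\tilde O(a_i)$ for a quantity that is $O(i^\eta a_i)$ for every $\eta>0$. By the Borel–Cantelli lemma, $M_i=\tilde O(1)$.

For square-integrable martingale differences $\Delta_i$ and $a\ge0$,

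$$\mathbb E_{i-1}|\Delta_i|^2=\tilde O(i^{2a-1})\quad\text{implies}\quad\sum_{i\le n}\Delta_i=\tilde O(n^a).\tag{12}$$

Indeed, $\sum_ii^{-a-\eta}\Delta_i$ has finite predictable variation, so it converges and Kronecker's lemma applies.

Put $h=\theta-\theta^\circ$ and

$$\bar\mu_i=\sum_k\pi_k\mu_{k,i},\qquad e_i=\int h\,\bar\mu_i,\qquad z_{k,i}=\int r_{k,i}\,\mu_{k,i-1}.$$

The normalizers satisfy $0<z_{k,i}\le M_i$ and $\mathbb E_{i-1}z_{k,i}=1$. Since $\psi_{k,i}=\mu_{k,i-1}r_{k,i}/z_{k,i}$,

$$\bar\mu_i=\bar\mu_{i-1}+\sum_k\beta_k\,x_{k,i}\,\mu_{k,i-1},\qquad x_{k,i}\triangleq\frac{r_{k,i}}{z_{k,i}}-1.\tag{13}$$

Define also $\Pi_{k,n}=\prod_{i\le n}z_{k,i}$ and $\epsilon_i^2=\sum_k\mathbb E_{i-1}[M_i^{2K}(z_{k,i}-1)^2]$. The proof has four parts.

**(a)** $1/\Pi_{k,n}=O(n^{d/\beta_k})$ and $\sum_{i\le n}\epsilon_i^2=\tilde O(1)$.

**(b)** For each $\eta\in(0,1/2)$, eventually $\bar\mu_n(|h|\ge n^{\eta-1/2})\le\exp(-n^\eta)$.

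**(c)** Let $\delta_n=n^{-2/5}$ and $\mathcal B_n=\{|h|\le\delta_n\}$. Uniformly on $\mathcal B_n$,

$$\log\frac{\bar\mu_n(\theta)}{\bar\mu_n(\theta^\circ)}=n\,h^{\mathsf T}Ju_n-\frac n2h^{\mathsf T}Jh+o(1),\qquad nJu_n\triangleq\sum_{i\le n}\big[\bar s_i-(H-J)e_{i-1}\big].\tag{14}$$

**(d)** Equations (6)–(8) and the central limit theorem hold.

### A.1 Proof of (a)

Concavity of the logarithm in (3) gives, near $\theta^\circ$,

$$\sum_k\pi_k\log\mu_{k,i}\ge\sum_k\pi_k\log\mu_{k,i-1}+\sum_k\beta_k\log\frac{r_{k,i}}{z_{k,i}}.$$

For large $n$ and $|h|\le1/n$, the initial densities are bounded below and $\log r_{k,i}\ge-M_i^2/n$. Hence

$$\bar\mu_n(\theta)\ge\prod_k\mu_{k,n}(\theta)^{\pi_k}\ge c\exp\Big(-\frac1n\sum_{i\le n}M_i^2\Big)\prod_k\Pi_{k,n}^{-\beta_k}.$$

Integrating over $|h|\le1/n$ and applying the strong law yields $\prod_k\Pi_{k,n}^{-\beta_k}=O(n^d)$. Each $\Pi_{k,n}$ is a positive martingale, so it is almost surely bounded. The first claim follows.

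The process $\sqrt{\Pi_{k,n}}\big/\prod_{i\le n}\mathbb E_{i-1}\sqrt{z_{k,i}}$ is also a positive martingale, and

$$\mathbb E_{i-1}\sqrt{z_{k,i}}=1-\tfrac12\mathbb E_{i-1}(\sqrt{z_{k,i}}-1)^2.$$

Its boundedness and the first claim give $\sum_{i\le n}\mathbb E_{i-1}(\sqrt{z_{k,i}}-1)^2=O(\log n)$. Splitting on the event $M_i\le i^\eta$, we get

$$\epsilon_i^2\le4i^{\eta(2K+1)}\sum_k\mathbb E_{i-1}(\sqrt{z_{k,i}}-1)^2+K\,\mathbb E\big[M_i^{2K+2}\,1\{M_i>i^\eta\}\big].$$

The last term is summable, and $\eta>0$ is arbitrary. This proves the second claim.

### A.2 Proof of (b)

For $q$ in any compact subset of $(0,\infty)^K$, Assumption 2 gives

$$\mathbb E\Big|\sum_kq_k(r_{k,i}(\theta)-1)\Big|\ge c|h|\qquad\text{for all }\theta\in\Theta.\tag{15}$$

Near $\theta^\circ$, the left side is at least $\mathbb E|h^{\mathsf T}\sum_kq_ks_{k,i}|-C|h|^2$. Away from $\theta^\circ$, the bound follows from continuity and compactness.

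Fix a large $n$, and partition $\{|h|\ge n^{\eta-1/2}\}$ into $O(n^d)$ cells of diameter at most $1/n$. Take a cell $\mathcal C$ and a point $\theta^\circ+h$ in it. Let $\bar r_{k,i}$ be the average of $r_{k,i}$ over $\mathcal C$ under $\mu_{k,i-1}$, and define the predictable weights

$$q_k=\beta_k\frac{\mu_{k,i-1}(\mathcal C)}{\bar\mu_{i-1}(\mathcal C)},\qquad q_0=1-\sum_kq_k\ge0.$$

If a denominator vanishes, use $\bar r_{k,i}=r_{k,i}(\theta^\circ+h)$ or $q_k=\beta_k$, respectively. By (13),

$$\bar\mu_n(\mathcal C)=\bar\mu_0(\mathcal C)\,\frac{\prod_{i\le n}G_i}{\prod_k\Pi_{k,n}},\qquad G_i\triangleq q_0\prod_\ell z_{\ell,i}+\sum_kq_k\bar r_{k,i}\prod_{\ell\ne k}z_{\ell,i}.\tag{16}$$

Each $z_{\ell,i}$ and $\bar r_{k,i}$ lies in $[0,M_i]$ and has conditional mean one. Also, $|\bar r_{k,i}-1|\le2M_i|h|$. Expanding the products around one and applying Cauchy–Schwarz gives

$$\mathbb E_{i-1}G_i\le1+C(\epsilon_i|h|+\epsilon_i^2),\qquad\mathbb E_{i-1}\Big|G_i-1-\sum_kq_k(\bar r_{k,i}-1)\Big|\le C\epsilon_i.\tag{17}$$

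We next find rounds in which $q_1,\dots,q_K$ are bounded below. If $K=1$, this always holds, and we set $\chi_i=1$. Otherwise, choose $m$ with $A^m>0$ entrywise and $M_*$ with $\mathbb P(M_i\le M_*)>0$. Let $\chi_i$ indicate that $i>m$ and $M_{i-m},\dots,M_{i-1}\le M_*$.

We have $M_j^{-2}\le r_{k,j}/z_{k,j}\le M_j^2$. So when $\chi_i=1$, the vector $(\mu_{k,i-1}(\mathcal C))_k$ is within a factor $M_*^{2m}$ of $A^m(\mu_{k,i-1-m}(\mathcal C))_k$, and hence $q_k\ge c$ for $k\ge1$. The ergodic theorem gives $\sum_{i\le n}\chi_i\ge cn$ eventually.

Since $\bar r_{k,i}$ is within $M_i/n$ of $r_{k,i}(\theta^\circ+h)$, equations (15) and (17) imply

$$\mathbb E_{i-1}|G_i-1|\ge c\chi_i|h|-C\epsilon_i.$$

As $G_i\le M_i^K$, Cauchy–Schwarz gives $\mathbb E_{i-1}(\sqrt{G_i}-1)^2\ge c(\mathbb E_{i-1}|G_i-1|)^2$. The identity $2\sqrt G=1+G-(\sqrt G-1)^2$ now yields

$$\mathbb E_{i-1}\sqrt{G_i}\le\exp\big(-c\chi_i|h|^2+C\epsilon_i|h|+C\epsilon_i^2\big).$$

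Divide each $\sqrt{G_i}$ by this bound and multiply over $i\le n$. The product has mean at most one. By Markov's inequality and Borel–Cantelli, it is at most $n^{d+2}$ for all cells and all large $n$. Combining this with (a) and (16), we obtain, uniformly over cells,

$$\bar\mu_n(\mathcal C)\le O(n^C)\exp\big(-cn|h|^2+\tilde O(\sqrt n)|h|+\tilde O(1)\big).$$

Since $\sqrt n|h|\ge n^\eta$, summing over the cells proves (b).

### A.3 Proof of (c)

Estimates at time $i$ are uniform on $\mathcal B_i$, where the beliefs are positive for large $i$. Because $\mu_{k,i}\le\bar\mu_i/\pi_k$, part (b) gives

$$e_i=\tilde O(i^{-1/2}),\qquad z_{k,i}-1=\tilde O(i^{-1/2}),\qquad x_{k,i}=\tilde O(\delta_i).$$

Multiplying (13) by $h$ and integrating also gives $e_i-e_{i-1}=\tilde O(\delta_i^2)$.

*Disagreement between agents.* Let $g_i=\bar\mu_i/\bar\mu_{i-1}$ and $\omega_i=(\mu_{k,i}/\bar\mu_i)_k$. The vector $\omega_i$ is bounded, $\pi^{\mathsf T}\omega_i=1$, and $g_i=1+\tilde O(\delta_i)$. With $\tilde A=A-\mathbf 1\pi^{\mathsf T}$ and $\tilde B=B-\mathbf 1\beta^{\mathsf T}$, equation (3) becomes

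$$g_i(\omega_i-\mathbf 1)=\tilde A(\omega_{i-1}-\mathbf 1)+\tilde B\operatorname{diag}(x_i)\,\omega_{i-1}.\tag{18}$$

Thus $\omega_i-\mathbf 1=\tilde A(\omega_{i-1}-\mathbf 1)+\tilde O(\delta_i)$. The powers of $\tilde A$ decay geometrically, and the balls $\mathcal B_i$ are nested. Iterating back to time $\lfloor i/2\rfloor$ gives $\omega_i-\mathbf 1=\tilde O(\delta_i)$. Together with (b), this implies

$$\hat\theta_{k,i}-\theta^\circ=e_i+\tilde O(\delta_i^2).\tag{19}$$

Taylor expansion of $r_{k,i}$ then shows that

$$z_{k,i}=1+s_{k,i}^{\mathsf T}e_{i-1}+\tilde O(\delta_i^2),\qquad x_{k,i}=s_{k,i}^{\mathsf T}(h-e_{i-1})+\tilde O(\delta_i^2).\tag{20}$$

Let $S_i$ be the matrix with rows $s_{k,i}^{\mathsf T}$. Substituting these estimates into (18) gives

$$\omega_i-\mathbf 1=\tilde A(\omega_{i-1}-\mathbf 1)+\tilde BS_i(h-e_{i-1})+\tilde O(\delta_i^2).$$

Iterate again, using $|e_{j-1}-e_i|\le(i-j+1)\tilde O(\delta_i^2)$ for $i/2\le j\le i$. We get

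$$\omega_i-\mathbf 1=W_i(h-e_i)+\tilde O(\delta_i^2),\qquad W_i\triangleq\sum_{j\le i}\tilde A^{\,i-j}\tilde BS_j=\tilde O(1).\tag{21}$$

*One increment of the log-belief.* Write $e=e_{i-1}$ and $V_i=W_{i-1}^{\mathsf T}\operatorname{diag}(\beta)S_i$. By (13), $g_i-1=\sum_k\beta_k\omega_{k,i-1}x_{k,i}$. Up to errors $\tilde O(\delta_i^3)$, equations (20) and (21) give

$$\begin{aligned}x_{k,i}&=(z_{k,i}^{-1}-1)+h^{\mathsf T}s_{k,i}(1-s_{k,i}^{\mathsf T}e)+\tfrac12h^{\mathsf T}\nabla^2r_{k,i}(\theta^\circ)h,\\ \sum_k\beta_k(\omega_{k,i-1}-1)x_{k,i}&=(h-e)^{\mathsf T}V_i(h-e),\\ (g_i-1)^2&=\big(\bar s_i^{\mathsf T}(h-e)\big)^2.\end{aligned}$$

Expanding the logarithm and cancelling the terms free of $h$, we obtain

$$\log\frac{g_i(\theta)}{g_i(\theta^\circ)}=h^{\mathsf T}\bar s_i-h^{\mathsf T}P_ie_{i-1}-\tfrac12h^{\mathsf T}Q_ih+R_i(h),\tag{22}$$

where $R_i=\tilde O(i^{-6/5})$ on $\mathcal B_i$ and

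$$\begin{aligned}P_i&=\sum_k\beta_ks_{k,i}s_{k,i}^{\mathsf T}-\bar s_i\bar s_i^{\mathsf T}+V_i+V_i^{\mathsf T},\\ Q_i&=\bar s_i\bar s_i^{\mathsf T}-\sum_k\beta_k\nabla^2r_{k,i}(\theta^\circ)-V_i-V_i^{\mathsf T}.\end{aligned}$$

*Summation.* The remainder bounds are summable, and $R_i(h)\to0$ as $h\to0$ for each fixed $i$. Hence $\sup_{\mathcal B_n}|\sum_{i\le n}R_i|\to0$.

Differentiating $\mathbb E\,r_{k,i}(\theta)=1$ shows that $s_{k,i}$ and $\nabla^2r_{k,i}(\theta^\circ)$ have mean zero. Therefore $\mathbb E_{i-1}V_i=0$, $\mathbb E_{i-1}P_i=H-J$ and $\mathbb E_{i-1}Q_i=J$. By (12),

$$\sum_{i\le n}(P_i-H+J)e_{i-1}=\tilde O(1),\qquad\sum_{i\le n}(Q_i-J)=\tilde O(\sqrt n).$$

On $\mathcal B_n$, these contribute $\tilde O(n^{-2/5})$ and $\tilde O(n^{-3/10})$ to the sum of (22). The initial density contributes $o(1)$. This proves (14).

### A.4 Proof of (d)

The definition of $u_n$ gives $u_n=\tilde O(n^{-1/2})$. So both $\bar\mu_n$ and $\mathcal N(\theta^\circ+u_n,(nJ)^{-1})$ have superpolynomially small tails outside $\mathcal B_n$. By (14), their density ratio is $1+o(1)$ uniformly on $\mathcal B_n$. It follows that their total variation distance vanishes and that

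$$e_n=u_n+o(n^{-1/2}).\tag{23}$$

Since $\omega_n\to\mathbf 1$ uniformly on $\mathcal B_n$, equations (19) and (23) give (6). With the definition of $u_n$, they also give (8).

The matrix $\Gamma$ is similar to $J^{-1/2}(H-J)J^{-1/2}$, so it is diagonalizable with nonnegative eigenvalues. Work in an eigencoordinate with eigenvalue $\kappa$. Let $t_n$ and $\zeta_n$ be the corresponding coordinates of $nu_n$ and $J^{-1}\bar s_n$. By (14) and (23),

$$t_n=\Big(1-\frac\kappa{n-1}\Big)t_{n-1}+\zeta_n+o(n^{-1/2}).$$

The sequence $t_n^*=\sum_{i\le n}(i/n)^\kappa\zeta_i$ is $O(n)$, so it obeys the same recursion with error $O(1/n)$. The multiplier eventually lies in $[0,1]$. Summing the errors gives $t_n-t_n^*=o(\sqrt n)$, which proves (7).

The weights in (7) are bounded and deterministic, so Lindeberg's theorem applies. Because $\Gamma J^{-1}=J^{-1}\Gamma^{\mathsf T}$, the limiting covariance is

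$$\int_0^1t^\Gamma J^{-1}t^{\Gamma^{\mathsf T}}dt=(2\Gamma+I)^{-1}J^{-1}=(2H-J)^{-1}.\qquad∎$$

## Appendix B. Proof of Theorem 2

Now let $e_i=p_i-\theta^\circ$ and $s_i=(y_i-\theta^\circ)/v$. With $r_i=1+hs_i$ and $z_i=1+e_{i-1}s_i$, equation (4) reads

$$w_{j,i}=w_{j,i-1}(1-\lambda_j+\lambda_jr_i/z_i).$$

For $K=1$, parts (a) and (b) use only three properties of the normalizer: $0<z_i\le M_i$, $\mathbb E_{i-1}z_i=1$, and total mass at most one after each update. All three hold for every class. Hence (b) holds for each $w_{j,n}$, and $e_n=\tilde O(n^{-1/2})$.

For $K=1$, we have $\omega_i=1$ and $W_i=0$, so (22) and its summation require only this bound on $e_n$ and (20). The latter follows directly from the formula for $z_i$. Thus (14) holds for class $j$, with $J=\lambda_j^2/v$ and center $u_{j,n}$ given by

$$nu_{j,n}=\lambda_j^{-1}Y_n-(\lambda_j^{-1}-1)X_n,\qquad Y_n=\sum_{i\le n}(y_i-\theta^\circ),\quad X_n=\sum_{i\le n}e_{i-1}.\tag{24}$$

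Let $T_n=\sum_{i\le n}e_{i-1}^2/v$. The martingale strong law gives

$$\sum_{i\le n}e_{i-1}s_i=o(T_n)+O(1),\qquad\sum_{i\le n}e_{i-1}^2s_i^2=T_n+o(T_n)+O(1).\tag{25}$$

As $x\to0$,

$$\log\Big(1-\lambda_j+\frac{\lambda_j}{1+x}\Big)=-\lambda_jx+\tfrac12\lambda_j(2-\lambda_j)x^2+O(|x|^3).$$

Since $\sum_i|e_i|^3<\infty$, it follows that

$$\log w_{j,n}(\theta^\circ)=\tfrac12\lambda_j(2-\lambda_j)T_n+o(T_n)+O(1).\tag{26}$$

In particular, $w_{j,n}(\theta^\circ)$ is bounded below. The mass outside $\mathcal B_n$ is therefore negligible even relative to the class wealth $\Omega_{j,n}=\int w_{j,n}$. Integrating (14) shows that the mean belief of class $j$ is $\theta^\circ+u_{j,n}+o(n^{-1/2})$, and that

$$\log\Omega_{j,n}=\log w_{j,n}(\theta^\circ)-\tfrac12\log n+O(1+nu_{j,n}^2).\tag{27}$$

The price is a convex combination of the class means. By (24), there is a bounded sequence $\kappa_n\ge1$ with

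$$X_{n+1}=X_n+e_n=\Big(1-\frac{\kappa_n-1}n\Big)X_n+\frac{\kappa_nY_n}n+o(n^{-1/2}).$$

The law of the iterated logarithm for $Y_n$ gives $X_n=O(\sqrt{n\log\log n})$, and hence $nu_{j,n}^2=O(\log\log n)$.

Since $\sum_j\Omega_{j,n}=1$ and $x(2-x)$ is increasing on $(0,1]$, equations (26) and (27) force

$$T_n=\frac{1+o(1)}{\lambda(2-\lambda)}\log n.$$

Substituting back proves claim 2. The excess log loss is $-\sum_{i\le n}\log z_i$, which equals $(\frac12+o(1))T_n$ by (25). This proves claim 3.

All classes except the first have polynomially small wealth, so $e_n=u_{1,n}+o(n^{-1/2})$. The argument of Section A.4 now gives claim 1 and

$$e_n=\frac1{\lambda n}\sum_{i\le n}\Big(\frac in\Big)^{1/\lambda-1}(y_i-\theta^\circ)+o(n^{-1/2}).$$

These weights sum to $1+O(1/n)$, which yields (9). ∎

## Appendix C. Proof of Theorem 3

Constants here depend only on $\mu_0$, $\theta^\circ$ and $\tau$. The mean in (10) is continuous and strictly increasing in $u$. It tends to the endpoints of the support as $u\to\pm\infty$, so $\nu_\tau$ is well defined.

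Choose a compact interval $\mathcal I$ in the interior of the convex hull of the support of $\mu_0$, with $p_0$ and $\theta^\circ$ in the interior of $\mathcal I$. Let $\sigma$ be the first time the price leaves $\mathcal I$. Put $e_i=p_i-\theta^\circ$ and $\zeta_i=y_i-\theta^\circ$.

### C.1 A crude bound

Round $j$ multiplies the wealth at $\theta$ by $1+\lambda(h-e_{j-1})t_j$, where $t_j=(y_j-p_{j-1})/(p_{j-1}(1-p_{j-1}))$. For $j\le\sigma$, we have $|t_j|\le C$. Since $n\lambda^3=O(\lambda)$, expanding the logarithm shows that, for $i\le\min(n,\sigma)$,

$$\mu_i(d\theta)\propto\exp\{U_ih-\tfrac12\Lambda_ih^2+O(\lambda)\}\,\mu_0(d\theta),\qquad\Lambda_i=\lambda^2\sum_{j\le i}t_j^2\le C,\tag{28}$$

with $U_i$ free of $\theta$. A large $|U_i|$ would put the mean near an endpoint of the support. So if also $i<\sigma$, then $|U_i|\le C$. The measure $\mu_i$ is then within constant factors of $\mu_0$, and $\alpha_i\ge c$.

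Set $\tilde\alpha_i=\alpha_i$ for $i<\sigma$ and $\tilde\alpha_i=c$ afterwards. Starting from $\tilde e_0=e_0$, define

$$\tilde e_i=(1-\lambda\tilde\alpha_{i-1})\tilde e_{i-1}+\lambda\tilde\alpha_{i-1}\zeta_i.$$

By (5), $\tilde e_i=e_i$ for $i\le\sigma$. Write $\tilde e_i=e_0\prod_{j<i}(1-\lambda\tilde\alpha_j)+f_i$, where $f_i$ obeys the same recursion from $f_0=0$.

Let $\varphi_i=\cosh(f_i/\sqrt\lambda)$. Hoeffding's lemma and the convexity of $\log\cosh$ give

$$\mathbb E_{i-1}\varphi_i\le e^{\lambda/8}\varphi_{i-1}^{\,1-c\lambda}.$$

By Jensen's inequality and induction, $\mathbb E\varphi_i\le e^{1/(8c)}$. Hence $\mathbb Ef_i^2\le C\lambda$ and

$$\mathbb P\Big(\max_{i\le n}|f_i|>\lambda^{1/4}\Big)\le Cn\exp(-\lambda^{-1/4})\to0.$$

Outside this event, $\theta^\circ+\tilde e_i$ stays within $\lambda^{1/4}$ of the segment joining $p_0$ and $\theta^\circ$. Thus, with probability tending to one,

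$$\sigma>n\qquad\text{and}\qquad|e_i|\le e^{-c\lambda i}+\lambda^{1/4}\quad\text{for all }i\le n.\tag{29}$$

### C.2 The discount factor

Let $m=\lfloor\lambda^{-3/2}\rfloor$ and consider the window $n-m\le i\le n$. On the event (29), $t_j=\zeta_j/v+O(|e_{j-1}|)$. The law of large numbers therefore gives $\Lambda_i\to\tau/v$ in probability, uniformly over the window.

In the window, the mean of (28) tends to $\theta^\circ$ and $U_i$ is bounded. The uniqueness in (10) then forces $U_i\to u$. Consequently $\mu_i\to\nu_\tau$ in total variation and $\tilde\alpha_i\to\alpha\triangleq\alpha(\tau)$, again uniformly and in probability. By boundedness,

$$\varrho^2\triangleq\max_{n-m\le i\le n}\mathbb E(\tilde\alpha_i-\alpha)^2\to0.$$

Let $\gamma=1-\lambda\alpha$ and $e_i^*=\lambda\alpha\sum_{j\le i}\gamma^{i-j}\zeta_j$. Subtracting the recursions for $\tilde e_i$ and $e_i^*$ gives

$$\tilde e_n-e_n^*=\gamma^m(\tilde e_{n-m}-e_{n-m}^*)+\lambda\sum_{i=n-m+1}^n\gamma^{n-i}(\tilde\alpha_{i-1}-\alpha)(\zeta_i-\tilde e_{i-1}).$$

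The first term is at most $2\gamma^m=o(\lambda)$ in absolute value. The terms containing $\zeta_i$ are martingale differences, and their sum has $L^2$ norm at most $C\varrho\sqrt\lambda$. Since $\mathbb E\tilde e_i^2\le C\lambda$ in the window, Cauchy–Schwarz bounds the $L^1$ norm of the remaining sum by $C\varrho\sqrt\lambda$. Together with (29), this shows that $(e_n-e_n^*)/\sqrt\lambda\to0$ in probability.

Finally, $D_n(\gamma)-\theta^\circ=e_n^*/(1-\gamma^n)$ and $\gamma^n=o(\lambda)$, which proves (11). The variable $e_n^*/\sqrt\lambda$ is a sum of independent terms of size $O(\sqrt\lambda)$, with total variance tending to $\alpha v/2$. Lindeberg's theorem gives the stated normal limit. ∎
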